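# How far can gaming be limited in incentive-based demand response? A logarithmic law for quadratic consumers with bounded baseline errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Incentive-based demand response (DR) pays consumers for reductions below a baseline that only they know. Vuelvas, Ruiz and Gruosso showed that baseline misreporting vanishes linearly with the probability of call, so a large pool of consumers appears to remove gaming. In that regime, however, uncalled consumers use, in expectation, exactly the energy that called consumers save. This paper determines what is possible when the net reduction must be real. The model is theirs, with one announced event, risk-neutral consumers and quadratic utilities, and the zero-consumption limit is assumed not to bind. Suppose that each of $n$ baselines is known up to an interval of width $L$ and that curvatures are at most $\bar\gamma$. Then the least worst-case payment with which a voluntary mechanism can guarantee a fixed net reduction $R$ is $(1+o(1))\bar\gamma LR/\ln n$. A contract is also constructed that keeps the original two reports, makes both truthful in dominant strategies, and leaves uncalled consumers at their baselines. As the probability of call tends to zero, it attains the best overpayment guarantee among mechanisms that induce the same consumption behavior, for every symmetric seminorm measuring the dispersion of baseline errors.

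## 1. Introduction

DR lets a system operator (SO) balance the grid by lowering consumption at peak times. In incentive-based programs, an aggregator rewards each participant for the gap between a baseline and the metered consumption. The baseline is counterfactual, and consumers can profit from manipulating it (Chao, 2011).

One remedy is to ask for the baseline and call consumers at random. In Vuelvas et al. (2018), a consumer with quadratic utility reports a baseline and a reduced consumption. The second report is truthful, and the error in the first is of the order of the probability of call. The aggregator is left with the task of meeting the SO requirement while keeping that probability small. In Muthirayan et al. (2020b), the same error is shown to be a lower bound within a family of quadratic penalties. In Muthirayan et al. (2020a), exact truthfulness is obtained for piecewise linear utilities, with a cost bound for linear rewards and penalties. In Satchidanandan et al. (2022), general utilities are handled through an infinitely repeated market. Report-dependent calling is not new: see Muthirayan et al. (2020a) and the related program of Wang and Tang (2022).

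Related work is also found outside DR. Private baselines are screened under a known distribution in Mason and Plantinga (2013), and approximately without one in Li et al. (2023). Expected rents are governed by the inverse hazard rate (Myerson, 1981), and Hartline and Roughgarden (2008) use this fact to maximize them. In Anunrojwong et al. (2023), and for several units in arXiv:2612.43099, lotteries improve worst-case revenue regret when only the support of values is known.

In this paper, the aggregator's task is studied over all voluntary mechanisms. The earlier DR lower bounds cited above concern particular payment families, and no matching bounds of the present kind appear to be known. Under the assumptions of Section 2, the contributions are as follows.

- A contract ranks consumers by the midpoint of their two reports and calls exactly $K$ of them. It is truthful in dominant strategies and causes no overconsumption (Theorem 1).
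- Among mechanisms with the same consumption behavior, the contract is optimal to within one call when baseline errors lie in an interval (Theorem 2). It is asymptotically optimal, as $K/n\to0$, for every symmetric dispersion seminorm (Theorem 3).
- For interval errors and arbitrary mechanisms, the frontier between payment and net reduction is found up to the reduction of one consumer (Theorem 4). The payment for a fixed reduction decays as $1/\ln n$.

The envelope argument and the auction payment rules used below are standard. What is new is the choice of probabilities and rates, together with the distributions that prove them optimal.

Section 2 gives the setting and Section 3 the problem. Section 4 defines the contract, and Section 5 states the results. Section 6 contains an example, Section 7 a discussion and Section 8 the conclusions. Proofs are in the appendices.

## 2. Setting

There are $n\ge2$ risk-neutral consumers and one DR event, which is announced before any report is made. The retail price is $p>0$ and the incentive price is $p_2>0$. Consumer $i$ privately knows a baseline $b_i$ and a curvature $\gamma_i>0$, and chooses a consumption $q_i\in[0,q_{\max,i}]$. As in Vuelvas et al. (2018), the utility is $-\gamma_iq_i^2/2+(\gamma_ib_i+p)q_i$ up to the saturation point $b_i+p/\gamma_i$, and is constant afterwards.

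**Definition 1.** The *discomfort* of a reduction $x=b_i-q_i$ is the resulting loss in utility net of the retail bill. It equals $c_{\gamma_i}(x)$, where

$$
c_\gamma(x)=\begin{cases}\gamma x^2/2, & x\ge -p/\gamma,\\ -px-p^2/(2\gamma), & x<-p/\gamma.\end{cases}
$$

A consumer who receives a payment $\pi_i$, apart from the retail bill, has *gain* $\pi_i-c_{\gamma_i}(x)$.

Two properties are used repeatedly. For all $x$ and all $a\ge0$,

$$
c_\gamma'(x)\ge\gamma x,\qquad ax-c_\gamma(x)\le \frac{a^2}{2\gamma}. \tag{1}
$$

The second is an equality exactly at $x=a/\gamma$. Hence the response to the incentive price is $d_i=p_2/\gamma_i$.

**Assumption 1.** There is a bound $\bar\gamma$ with $\gamma_i\le\bar\gamma$, and $d_i\le b_i\le q_{\max,i}$. Write $d=p_2/\bar\gamma$, so that $d_i\ge d$.

**Assumption 2.** The aggregator holds fixed baseline estimates $f_i$, with $d\le f_i<q_{\max,i}$. The *errors* are $\varepsilon_i=b_i-f_i$. Whenever errors are taken in $[0,L]$, it is understood that $f_i+L\le q_{\max,i}$.

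Any known interval of width $L$ becomes $[0,L]$ after shifting $f_i$. The harmonic numbers are $H_j=\sum_{l=1}^j1/l$.

## 3. Problem statement

The SO needs a net reduction from the whole pool, including the consumers who are not called.

**Proposition 1.** *Under the contract of Vuelvas et al. (2018), with probability of call $0<\rho<p/(p+p_2)$, consumer $i$ has expected reduction zero and expected payment $\rho p_2d_i/(1-\rho)$.*

By Theorem 3 and Corollary 2 of that paper, the consumer reports the baseline $b_i+\rho d_i/(1-\rho)$ and consumes that amount when not called. When called, the consumer uses $b_i-d_i$ and is paid $p_2$ times the difference. Averaging gives both claims. The first also reflects Theorem 1 of Muthirayan et al. (2020b), where expected marginal utility equals the retail price.

To see whether another design can do better, a general class is needed.

**Definition 2.** A *mechanism* is any game of messages, random signals, consumption choices and payments in which each consumer may decline and gain zero. Given an equilibrium and a profile of types, $X$ is the expected net reduction $\sum_i(b_i-q_i)$ and $\Pi$ is the expected total payment. Outcomes are measurable and payments integrable.

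**Definition 3.** A mechanism is *ideal with $K$ calls*, for an integer $1\le K<n$, if in equilibrium exactly $K$ consumers use $b_i-d_i$ and all others use $b_i$. Its *inflation* is

$$
\iota=\frac{\Pi-p_2X}{p_2K}.
$$

This is the behavior that Vuelvas et al. set as the target in their Proposition 1, and $K/n$ is the average probability of call. Inflation is the overpayment per call, expressed in kWh. If called consumers are paid $p_2(\tilde b_i-q_i)$ and others nothing, it is the average of $\tilde b_i-b_i$ over the calls.

**Definition 4.** A *test distribution* has every $\gamma_i=\bar\gamma$ and independent, identically distributed errors on $[0,L]$. Expectation under it is written $\mathbf E$.

The lower bounds hold in every Bayes–Nash equilibrium, even if the mechanism is designed for the test distribution. They therefore also bound the worst case of any dominant-strategy mechanism. The upper bounds hold in dominant strategies, at every profile.

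## 4. Contract based on a ranked probability of call

The aggregator announces probabilities

$$
1\ge\rho_1\ge\dots\ge\rho_n\ge\rho_{n+1}=0,\qquad \sum_j\rho_j=K.
$$

If $\rho_n>0$, it also announces a reserve $\bar s$. If $\rho_n=0$, there is no reserve, and every term containing $\bar s$ below has coefficient zero.

**Stage 1)** Each consumer reports a baseline $\hat b_i$ and a reduced consumption $\hat q_i\le\hat b_i$. The *score* is

$$
s_i=\frac{\hat b_i+\hat q_i}{2}-f_i,
$$

and it may not exceed the reserve. Scores are sorted as $s_{(1)}\le\dots\le s_{(n)}$, with ties broken by index, and $s_{(n+1)}=\bar s$.

**Stage 2)** The consumer of rank $j$ is called with probability $\rho_j$, and all consumers then choose their consumption. Calls are drawn by systematic sampling (Madow, 1949). Half-open intervals of lengths $\rho_1,\dots,\rho_n$ partition $[0,K)$, and those containing $U,U+1,\dots,U+K-1$ are selected, with $U$ uniform on $[0,1)$. Exactly $K$ consumers are called.

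**Definition 5.** A called consumer $i$ of rank $j$ has the settlement baseline $\tilde b_i=f_i+\beta_j$, where

$$
\beta_j=\frac1{\rho_j}\sum_{l=j}^n(\rho_l-\rho_{l+1})\,s_{(l+1)}.
$$

The payment is

$$
\pi_i=\begin{cases}p_2(\tilde b_i-q_i)-p_2|q_i-\hat q_i| & \text{if called},\\ -p_2|q_i-\hat b_i| & \text{otherwise}.\end{cases}
$$

The formula for $\beta_j$ is the laddered price of position auctions (Aggarwal et al., 2006). Raising one's own report can raise the settlement baseline only by lowering the probability of call.

## 5. Consumer's optimal choices and limits on gaming

### 5.1. Consumer's decision

Let $w_1=\rho_1$ and $w_j=j\rho_j-(j-1)\rho_{j-1}$ for $2\le j\le n$. Let $\varepsilon_{[j]}$ be the error of the consumer of rank $j$. The next theorem is proved in Appendix A.

**Theorem 1.** *Suppose that $\rho_n=0$, or that $\varepsilon_i-d_i/2\le\bar s$ for all $i$. Then it is a dominant strategy to report $(\hat b_i,\hat q_i)=(b_i,b_i-d_i)$ and to consume as reported. The contract is ideal with $K$ calls. In every realization, all gains are nonnegative and the net reduction is at least $Kd$. Moreover,*

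$$
K\Big(\iota+\frac d2\Big)\le n\rho_n\Big(\bar s+\frac d2\Big)-\sum_{j=1}^nw_j\varepsilon_{[j]}, \tag{2}
$$

*with equality when every $\gamma_i=\bar\gamma$.*

Thus exact truthfulness is available with any number of calls. What remains of gaming is the rent needed to obtain it, and the probabilities should be chosen to minimize that rent.

### 5.2. Contract properties

For $0<\rho\le1$, let $\lambda(\rho)\ge1$ be the solution of $\lambda e^{1-\lambda}=\rho$. Then $\lambda(\rho)\sim\ln(1/\rho)$ as $\rho\to0$. The next theorem is proved in Appendix B.

**Theorem 2.** *Let the errors lie in $[0,L]$.*

*(a) There is a test distribution under which every ideal mechanism with $K$ calls has*

$$
\mathbf E\,\iota\ge\frac{L}{\lambda(K/n)}-\frac d2 .
$$

*(b) Let $k$ be the real solution of $\sum_{j=1}^n\min(1,k/j)=K$. With $\rho_j=\min(1,k/j)$ and $\bar s=L-d/2$, the contract satisfies, at every profile,*

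$$
\iota\le\frac{kL}{K}-\frac d2,\qquad\text{where}\quad k\le\min\left\{\frac{K+1}{\lambda((K+1)/n)},\ \frac{K}{\ln(n/K)}\right\}.
$$

In terms of $K(\iota+d/2)$, the upper bound for $K$ calls is at most the lower-bound formula for $K+1$ calls. As $K/n\to0$, the optimal worst-case inflation is therefore

$$
(1+o(1))\frac{L}{\ln(n/K)}-\frac d2 .
$$

To halve the first term, the probability of call must roughly be squared. Inflation can be negative, because the discomfort of a called consumer is only half of $p_2d_i$.

The quality of baseline estimates is often described by a measure other than an interval.

**Definition 6.** A *dispersion seminorm* is a nonzero seminorm $N$ on $\mathbb R^n$ that is invariant under permutations and vanishes on constant vectors.

Examples are the range, the standard deviation and the mean absolute deviation. Define the vector $m\in\mathbb R^n$ by

$$
m_j=\sum_{l=\max(j,K)}^{n-1}\frac1l .
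$$

The next theorem and its corollary are proved in Appendix C.

**Theorem 3.** *Let $N$ be a dispersion seminorm.*

*(a) There are probabilities with $\rho_n=0$ for which the contract satisfies, at every profile,*

$$
\iota\le\frac{N(\varepsilon)}{N(m)}-\frac d2 .
$$

*(b) Let $\ell=\ln(n/K)>3$. For every $L>0$ there is a test distribution, with $\mathbf EN(\varepsilon)>0$, under which every ideal mechanism with $K$ calls has*

$$
\mathbf E\,\iota\ge\frac{\ell-3}{\ell+\ln\ell+4}\cdot\frac{\mathbf EN(\varepsilon)}{N(m)}-\frac d2 .
$$

The contract in (a) needs no bound on the errors, and a bias common to all estimates costs nothing.

Let $C^*$ be the infimum of the constants $C$ for which some ideal dominant-strategy mechanism with $K$ calls guarantees $\iota\le CN(\varepsilon)-d/2$. Theorem 3 shows that $C^*N(m)\to1$ as $K/n\to0$, uniformly over all dispersion seminorms. Two cases admit sharper statements.

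**Corollary 1.** *(a) Let $N(\varepsilon)^2=\sum_i(\varepsilon_i-\bar\varepsilon)^2/(n-1)$, where $\bar\varepsilon$ is the mean error. Then $C^*\ge1$ for all $n$ and $K$. If $K(H_n-1)\le n-H_n$, then*

$$
C^*\le\sqrt{\frac{n-1}{n-H_n}},
$$

*and this bound is achieved with $\rho_j=K(H_n-H_j)/(n-H_n)$.*

*(b) Let $N(\varepsilon)=\max_i\varepsilon_i-\min_i\varepsilon_i$ and $K=1$. Then $C^*=1/H_{n-1}$ for every $n$.*

If only the standard deviation of the errors is controlled, each call can cost a rent worth one standard deviation, however many consumers are recruited.

### 5.3. Arbitrary mechanisms

A mechanism might save money by giving up ideal behavior, for instance by tolerating overconsumption or by requesting reductions of different depths. For $t>0$, define

$$
\delta_t=\frac{L}{t-1+e^{-t}},\qquad R_t=ne^{-t}\delta_t(1+t),\qquad B_t=\bar\gamma ne^{-t}\delta_t^2\Big(t+\frac{e^{-t}}2\Big).
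$$

As $t$ increases, $R_t$ decreases continuously from $\infty$ to $0$. Every positive requirement therefore equals $R_t$ for exactly one $t$. The remaining results are proved in Appendix D.

**Theorem 4.** *Let the errors lie in $[0,L]$ and let $t>0$.*

*(a) There is a test distribution under which every mechanism with $\mathbf EX\ge R_t$ has*

$$
\mathbf E\,\Pi\ge\frac{B_t}{R_t}\,\mathbf EX\ge B_t .
$$

*(b) Suppose that $f_i\ge\delta_t$ for all $i$. Then there is a mechanism using the same two reports, truthful in dominant strategies and with nonnegative gains, such that $X\ge R_t-\delta_t$ and $\Pi\le B_t$ at every profile.*

The mechanism in (b) auctions rebate rates proportional to $\min(1,ne^{-t}/j)$. The gap $\delta_t$ is the reduction of one consumer of curvature $\bar\gamma$ at the full rate $\bar\gamma\delta_t$.

**Corollary 2.** *Consider dominant-strategy mechanisms that deliver $X\ge R>0$ at every profile with errors in $[0,L]$.*

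*(a) For fixed $R,L,\bar\gamma,p_2$ and $n\to\infty$, the infimum of the worst-case payment is*

$$
(1+o(1))\frac{\bar\gamma LR}{\ln n}.
$$

*(b) If $L\ge4d$, then guaranteeing $\Pi\le p_2X$ requires $n\ge\frac{R}{2L}e^{L/d-1}$. For any $L>0$, the contract of Theorem 2 gives this guarantee when $n\ge\lceil R/d\rceil e^{2L/d}$.*

With known baselines, asking every consumer for $R/n$ would cost at most $\bar\gamma R^2/(2n)$. Private baselines thus turn a rate of $1/n$ into $1/\ln n$.

## 6. Illustrative example

Take $p_2=0.3$ \$/kWh and $\bar\gamma=0.3$ \$/kWh², so that $d=1$ kWh. Let $L=4$ kWh and $K=100$. The table evaluates Theorem 2, using the first bound on $k$.

| $n$ | Probability of call | Lower bound on inflation (kWh) | Contract's guarantee (kWh) |
|---|---|---|---|
| 1,000 | 0.1 | 0.318 | 0.328 |
| 10,000 | 0.01 | 0.024 | 0.030 |
| 100,000 | 0.001 | −0.109 | −0.105 |

In each row the contract delivers at least 100 kWh of net reduction. The original contract delivers zero in expectation at the same probabilities, with its retail price of 0.26 \$/kWh.

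The shape of the probabilities matters. Uniform calls, with the same reserve, give inflation $L-d/2=3.5$ kWh when all errors are zero and all $\gamma_i=\bar\gamma$. Always calling the $K$ lowest scores also gives 3.5 kWh when $K$ errors are zero and the others equal $L$. Neither figure improves with $n$.

## 7. Discussion

The ranked contract preserves the practical feature of the original one: consumers submit two quantities in kWh and no marginal utility. The second report now has a further use, since the midpoint of the two reports determines what a call is worth to the consumer.

Self-reporting does not remove the value of baseline estimation. For a fixed requirement, halving the width of the error interval saves asymptotically as much as squaring the number of participants.

The scope of the lower bounds should be kept in mind. They count overconsumption against the reduction, which is appropriate when the event is announced before the reports. If consumers report without knowing whether an event will occur, some overconsumption falls in harmless hours and the problem changes. Risk aversion, kinked utilities, collusion and repeated events are not covered. The lower bounds of Theorems 2 and 3 concern ideal mechanisms, whereas that of Theorem 4 has no such restriction. The exact finite-$n$ optimum is obtained only in Corollary 1(b).

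## 8. Conclusions

The cost of a real reduction was determined for the single-event quadratic model. With bounded baseline errors, a larger pool lowers the worst-case cost of a fixed requirement only logarithmically, whatever mechanism is used. Ranking the probability of call gives exact truthfulness and undisturbed consumption for uncalled users. It also attains the least inflation compatible with that behavior, to within one call.

Closing the finite-$n$ gaps and treating consumers who are uncertain about their own baselines are left for future work.

## Appendix A. Proof of Theorem 1

Fix consumer $i$, whose truthful score is $s^\circ=\varepsilon_i-d_i/2$. Let $z_1\le\dots\le z_{n-1}$ be the other scores and let $z_n=\bar s$. The problem is solved backward.

At Stage 2, an uncalled consumer gains at most zero, with equality if $q_i=\hat b_i=b_i$. By (1), a called consumer of rank $j$ gains at most

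$$
p_2(\tilde b_i-b_i)+\frac{p_2d_i}{2}=p_2(\beta_j-s^\circ),
$$

with equality if $q_i=\hat q_i=b_i-d_i$.

At Stage 1, a report that obtains rank $j$ has $s_{(l+1)}=z_l$ for all $l\ge j$. Its expected gain is therefore at most

$$
p_2\sum_{l=j}^n(\rho_l-\rho_{l+1})(z_l-s^\circ).
$$

At the truthful rank, $z_l\le s^\circ$ for $l<j$ and $z_l\ge s^\circ$ for $l\ge j$. This rank maximizes the sum, and truthful behavior attains the bound. Truthful behavior is thus dominant. Also $\beta_j\ge s^\circ$, so every realized gain is nonnegative. Exactly $K$ consumers reduce, each by $d_i\ge d$, and the others consume their baselines.

For (2), note that $\rho_j-w_j=(j-1)(\rho_{j-1}-\rho_j)\ge0$ and $\sum_jw_j=n\rho_n$. Interchanging sums gives

$$
\sum_j\rho_j\beta_j=\sum_{l=1}^n l(\rho_l-\rho_{l+1})s_{(l+1)}=\sum_{j=1}^n(\rho_j-w_j)s_{(j)}+n\rho_n\bar s .
$$

Now $K\iota=\sum_j\rho_j(\beta_j-\varepsilon_{[j]})$ and $s_{(j)}\le\varepsilon_{[j]}-d/2$. Hence

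$$
K\iota\le-\sum_jw_j\varepsilon_{[j]}-(K-n\rho_n)\frac d2+n\rho_n\bar s,
$$

which is (2). Equality holds if every $d_i=d$. ∎

## Appendix B. Proof of Theorem 2

All the lower bounds use the following form of Myerson's envelope argument.

**Lemma 1.** *Consider an equilibrium of any mechanism under a test distribution with distribution function $F$ and support $[0,L]$. Let $V_i(\varepsilon)$ and $x_i(\varepsilon)$ be the expected gain and the expected reduction of consumer $i$, given $\varepsilon_i=\varepsilon$. Then*

$$
\mathbf EV_i\ge\bar\gamma\int_0^LF(\varepsilon)x_i(\varepsilon)\,d\varepsilon .
$$

*Proof.* Let $\Delta$ be the random reduction of type $\varepsilon$. Type $\varepsilon+\eta$ can copy the messages and consumption choices of type $\varepsilon$. By independence of types, this produces the same joint law of consumption and payment. Thus

$$
V_i(\varepsilon+\eta)\ge V_i(\varepsilon)-\mathbf E\big[c_{\bar\gamma}(\Delta+\eta)-c_{\bar\gamma}(\Delta)\mid\varepsilon_i=\varepsilon\big].
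$$

Consumption is bounded, so this inequality and its counterpart with the two types exchanged show that $V_i$ is Lipschitz. At an interior point of differentiability, let $\eta\to0$ from both sides. By (1),

$$
V_i'(\varepsilon)=-\mathbf E[c_{\bar\gamma}'(\Delta)\mid\varepsilon_i=\varepsilon]\le-\bar\gamma x_i(\varepsilon).
$$

Voluntary participation gives $V_i(L)\ge0$, so $V_i(\varepsilon)\ge\bar\gamma\int_\varepsilon^Lx_i$. Taking expectations and applying Fubini's theorem proves the lemma. ∎

**Part (a).** Fix $t>0$. Let $\xi_1,\dots,\xi_n$ be independent exponential variables of mean one, and set

$$
\varepsilon_i=L-\frac Lt\min(\xi_i,t). \tag{B.1}
$$

Then $F(\varepsilon)=e^{-t(1-\varepsilon/L)}$ on $[0,L]$. There is an atom of mass $e^{-t}$ at zero, and $F=(L/t)F'$ on $(0,L)$. Lemma 1 gives

$$
\mathbf EV_i\ge\frac{\bar\gamma L}{t}\big(\mathbf Ex_i-e^{-t}x_i(0)\big).
$$

For an ideal mechanism, $x_i(0)\le d$, $X=Kd$, and the total discomfort is $Kp_2d/2$. Therefore $\sum_i\mathbf EV_i=p_2K(\mathbf E\iota+d/2)$. Summing over $i$ and using $\bar\gamma d=p_2$ yields

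$$
\mathbf E\iota+\frac d2\ge\frac Lt\Big(1-\frac nKe^{-t}\Big). \tag{B.2}
$$

Choose $t=\lambda(K/n)-1$. Then $(n/K)e^{-t}=1/(1+t)$, and the right side equals $L/\lambda(K/n)$.

**Part (b).** The sum defining $k$ increases continuously and strictly from $0$ to $n$ on $[0,n]$. It is at least $K$ at $k=K$, so the solution exists and $k\le K$.

Truthful scores are at most $\bar s$, so Theorem 1 applies. Since $j\rho_j=\min(j,k)$, every $w_j\ge0$ and $n\rho_n=k$. Inequality (2) gives $K(\iota+d/2)\le kL$.

For any $0<k\le n$, comparison with an integral gives

$$
\sum_{j=1}^n\min(1,k/j)\ge\int_0^n\min(1,k/u)\,du-1=k\Big(1+\ln\frac nk\Big)-1. \tag{B.3}
$$

Thus $k(1+\ln(n/k))\le K+1$. The left side is increasing on $(0,n]$ and equals $K+1$ at $(K+1)/\lambda((K+1)/n)$. This proves the first bound on $k$. The second follows from

$$
\frac Kk=\sum_j\min\Big(\frac1k,\frac1j\Big)\ge\sum_j\min\Big(\frac1K,\frac1j\Big)=1+H_n-H_K\ge\ln\frac nK . \qquad ∎
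$$

## Appendix C. Proof of Theorem 3 and Corollary 1

**Part (a).** The vector $m$ is not constant, so its permutations and the constant vectors span $\mathbb R^n$. Hence $N(m)>0$. Let $g$ be a subgradient of $N$ at $m$, so that

$$
\langle g,m\rangle=N(m),\qquad \langle g,y\rangle\le N(y)\quad\text{for all }y .
$$

After averaging over permutations of the first $K$ coordinates, which fix $m$, one may assume $g_1=\dots=g_K$. Testing constant vectors gives $\sum_jg_j=0$. For $j\ge K$, testing $m$ with coordinates $j$ and $j+1$ exchanged gives $g_j\ge g_{j+1}$, because $m_j>m_{j+1}$.

The running means $\bar g_j=(g_1+\dots+g_j)/j$ are therefore nonincreasing, and $\bar g_n=0$. Summation by parts gives

$$
N(m)=\sum_{j<n}j\bar g_j(m_j-m_{j+1})=\sum_{j=K}^{n-1}\bar g_j .
$$

Thus $S=\sum_j\bar g_j$ satisfies $S\ge N(m)$, and also $S\ge K\bar g_1$. The numbers $\rho_j=K\bar g_j/S$ are then admissible probabilities, with $\rho_n=0$ and $w=Kg/S$. By (2),

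$$
\iota+\frac d2\le-\frac1S\sum_jg_j\varepsilon_{[j]}\le\frac{N(\varepsilon)}{N(m)} .
$$

**Part (b).** Use (B.1) with $t=\ell+\ln\ell$, and write $y_i=\min(\xi_i,t)$. Then $N(\varepsilon)=(L/t)N(y)$. Put $h_j=H_n-H_j$ and $h=h_K$, so that $\ell-1\le h\le\ell\le t$. The main step is to show

$$
\mathbf EN(y)\le\frac{t+4}{h-1}N(m). \tag{C.1}
$$

For a vector $v$ with entries $v_{(1)}\ge\dots\ge v_{(n)}$, let $D_j(v)$ be the mean of its $j$ largest entries minus its overall mean. Let

$$
Y_l(v)=\sum_{i\le l}i\,(v_{(i)}-v_{(i+1)})=\sum_{i\le l}(v_{(i)}-v_{(l+1)}).
$$

Then $D_l-D_{l+1}=Y_l/(l(l+1))$, and so

$$
D_j(v)=\sum_{l=j}^{n-1}\frac1{l+1}\cdot\frac{Y_l(v)}l .
$$

In particular, $D_j(v)/h_j$ is a weighted average of $Y_l(v)/l$ over $j\le l<n$.

If $D_j(y)\le\Lambda D_j(m)$ for all $j<n$, then the centered vector $y$ is majorized by the centered vector $\Lambda m$. A vector majorized by another lies in the convex hull of its permutations (Rado, 1952), so $N(y)\le\Lambda N(m)$. It remains to find such a $\Lambda$.

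*The vector $m$.* Here $Y_l(m)=(l-K+1)_+$. For $j\le K$,

$$
D_j(m)=D_K(m)=h-(K-1)\Big(\frac1K-\frac1n\Big)\ge h-1 .
$$

Since $Y_l(m)/l$ is nondecreasing, $D_j(m)\ge h_j(h-1)/h$ for $j\ge K$.

*The vector $y$.* Truncation shrinks gaps, so $Y_l(y)\le Y_l(\xi)$. The normalized spacings $i(\xi_{(i)}-\xi_{(i+1)})$ are independent exponential variables of mean one (Rényi, 1953). Their running means $Y_l(\xi)/l$ form a reverse martingale with variance $1/l$. Doob's $L^2$ inequality shows that

$$
Z_l=\max_{l\le i<n}\big|Y_i(\xi)/i-1\big|
$$

has mean at most $2/\sqrt l$. Consequently $Z=\sum_{l=K}^{n-1}Z_l/(l+1)$ satisfies

$$
\mathbf EZ\le\sum_{l\ge1}\frac{2}{\sqrt l\,(l+1)}\le4\sum_{l\ge1}\Big(\frac1{\sqrt l}-\frac1{\sqrt{l+1}}\Big)=4 .
$$

Since $Z_l$ is nonincreasing, $D_j(y)\le h_j(1+Z/h)$ for $j\ge K$. For $j\le K$, simply $D_j(y)\le t$.

Thus $\Lambda=(t+Z)/(h-1)$ works for every $j$, which proves (C.1). Combining it with (B.2), where now $(n/K)e^{-t}=1/\ell$, gives

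$$
\mathbf E\iota+\frac d2\ge\frac{(1-1/\ell)(\ell-2)}{t+4}\cdot\frac{\mathbf EN(\varepsilon)}{N(m)} .
$$

The numerator of the first fraction is at least $\ell-3$. ∎

**Corollary 1(a).** The variance of $\min(\xi_i,t)$ is at most one, since truncation is 1-Lipschitz. Under (B.1), Jensen's inequality then gives $\mathbf EN(\varepsilon)\le L/t$. Letting $t\to\infty$ in (B.2) shows $C^*\ge1$.

For the upper bound, $\sum_j(H_n-H_j)=n-H_n$, so the stated probabilities sum to $K$. The hypothesis says that $\rho_1\le1$. One has $w=Ku/(n-H_n)$, where $u_j=H_n-H_{j-1}-1$ are the centered scores of Savage (1956). Their partial sums are $j(H_n-H_j)$, and $u_j-u_{j+1}=1/j$. Summation by parts gives $\sum_ju_j^2=n-H_n$. Since $\sum_ju_j=0$, the Cauchy–Schwarz inequality in (2) gives

$$
\iota+\frac d2\le\frac{\sqrt{n-H_n}\,\sqrt{n-1}}{n-H_n}\,N(\varepsilon).
$$

**Corollary 1(b).** Here $N(m)=H_{n-1}$, so Theorem 3(a) gives the upper bound. By the spacing representation, $\mathbf EN(y)\le\mathbf EN(\xi)=H_{n-1}$ for every $t$. Letting $t\to\infty$ in (B.2) gives the lower bound. ∎

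## Appendix D. Proof of Theorem 4 and Corollary 2

Write $\delta=\delta_t$, $\theta=e^{-t}$ and $k=n\theta$.

**Part (a).** Let $\alpha(u)=\min(1,\theta/u)$. Take $\varepsilon_i=Q(U_i)$, where the $U_i$ are independent and uniform on $[0,1]$, and

$$
Q(u)=\begin{cases}0,&u\le\theta,\\ \delta\big(\ln(u/\theta)-1+\theta/u\big),&u\ge\theta.\end{cases}
$$

The function $Q$ increases strictly on $[\theta,1]$ from $0$ to $L$. On that interval $F(Q(u))=u$, and everywhere $uQ'(u)=\delta(1-\alpha(u))$. Lemma 1 and a change of variable give

$$
\mathbf EV_i\ge\bar\gamma\delta\int_0^1(1-\alpha(u))\,x_i(Q(u))\,du .
$$

Applying (1) with $a=\bar\gamma\delta\alpha(u)$, the expected discomfort is at least

$$
\int_0^1\Big(\bar\gamma\delta\,\alpha(u)\,x_i(Q(u))-\frac{\bar\gamma\delta^2}2\alpha(u)^2\Big)du .
$$

Payment is gain plus discomfort, and $\int_0^1\alpha^2=2\theta-\theta^2$. Adding the two bounds and summing over $i$ yields

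$$
\mathbf E\Pi\ge\bar\gamma\delta\,\mathbf EX-\bar\gamma\delta^2k\Big(1-\frac\theta2\Big)=B_t+\bar\gamma\delta(\mathbf EX-R_t).
$$

Finally, $B_t/R_t=\bar\gamma\delta(t+\theta/2)/(1+t)\le\bar\gamma\delta$, which proves the claim.

**Part (b).** Create $n$ positions with rebate rates $a_j=\bar\gamma\delta\min(1,k/j)$, so that $a_n=\bar\gamma\delta\theta$. Put $z=L-\delta\theta/2$. A consumer in position $j$ receives the rebate $a_jy_i(q_i)$, where

$$
y_i(q)=\min\{f_i+z-q,\ z+\delta\}.
$$

The value of this position to consumer $i$ is

$$
v_{ij}=\max_q\,[a_jy_i(q)-c_{\gamma_i}(b_i-q)].
$$

The maximizing reduction is $\min(a_j/\gamma_i,\ \varepsilon_i+\delta)$. It is feasible because $f_i\ge\delta$, and it is at least $a_j/\bar\gamma$ because $a_j/\bar\gamma\le\delta$. Evaluating the objective at the reduction $a_j/\bar\gamma$ gives

$$
v_{ij}\ge a_j(z-L)+\frac{a_j^2}{2\bar\gamma}=\frac{a_j(a_j-a_n)}{2\bar\gamma}\ge0 .
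$$

Consumers submit $(\hat b_i,\hat q_i)$, which is read as the type $(\hat b_i,\ p_2/(\hat b_i-\hat q_i))$ and must be admissible. Positions are assigned by the Vickrey–Clarke–Groves rule (Leonard, 1983). The use of this rule with harmonic weights is related to the potential mechanism of Dobzinski and Ovadia (2017).

Specifically, the assignment maximizes the total reported value $W$. Let $W_{-i}$ be the largest total reported value of the other consumers when all $n$ positions are available to them. Consumer $i$ pays a fee equal to $W_{-i}$ minus the others' reported value in the chosen assignment.

With optimal consumption, the gain of $i$ is the true value of the assigned position, plus the others' reported value, minus $W_{-i}$. A truthful report maximizes this expression. The resulting gain $W-W_{-i}$ is nonnegative, because $i$ could take the position left empty in the assignment that defines $W_{-i}$.

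By (B.3), the net reduction satisfies

$$
X\ge\sum_j\frac{a_j}{\bar\gamma}\ge\delta\big(k(1+t)-1\big)=R_t-\delta .
$$

To bound the payment, let $y_{[j]}$ be the credited quantity in position $j$. If its occupant leaves, each consumer in a position $l>j$ can move to position $l-1$ and keep the same consumption. The occupant's fee is therefore at least $\sum_{l>j}(a_{l-1}-a_l)y_{[l]}$. Summing rebates minus fees gives

$$
\Pi\le\sum_{j=1}^n\big(ja_j-(j-1)a_{j-1}\big)y_{[j]} .
$$

The coefficients are nonnegative and sum to $na_n=\bar\gamma\delta k$. Also $y_{[j]}\le z+\delta=\delta(t+\theta/2)$. Hence $\Pi\le B_t$. ∎

**Corollary 2(a).** For fixed $R'>0$, the solution of $R_t=R'$ satisfies $t=\ln n+O(1)$. Then $\delta_t\to0$ and $B_t\sim\bar\gamma LR'/\ln n$. Theorem 4(a) with $R'=R$ gives the lower bound. For the upper bound, apply Theorem 4(b) with $R'=(1+\eta)R$, noting that $\delta_t\le\min(d,\eta R)$ for large $n$. Then let $\eta\to0$.

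**Corollary 2(b).** Choose $t$ with $R_t=R$. Theorem 4(a) gives

$$
p_2\ge\frac{B_t}{R_t}=\frac{\bar\gamma L\,(t+\theta/2)}{(1+t)(t-1+\theta)}\ge\frac{\bar\gamma L}{1+t}.
$$

Thus $t\ge L/d-1\ge3$, and

$$
n=\frac RL\,e^t\,\frac{t-1+\theta}{1+t}\ge\frac R{2L}e^{L/d-1}.
$$

Conversely, take $K=\lceil R/d\rceil$ and $n\ge Ke^{2L/d}$. Theorems 1 and 2(b) give $X\ge R$ and $\iota\le0$, that is, $\Pi\le p_2X$. ∎
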